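# Discarding Stale Packets Can Make Information Staler: A Sieve Law for the Long-Run Peak Age under Generalized Round Robin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Keeping only the newest packet of each source is a standard way to lower the age of information (AoI). This paper asks what that practice does in the long run when $n$ periodic sources with different periods are served by the generalized round-robin (GRR) policy of Lin, Huang and Hsu, which waits at empty queues. Transmission times are i.i.d., light-tailed and unbounded. We show that discarded packets shift the schedule against the arrival clock, and that the shifts accumulate. Under an explicit load condition, we determine the long-run distribution of the peak age up to an exponentially small error in total variation. With two groups of sources, or with exponential transmission times at light load, it obeys a sieve law. A source sampled every $d$ basic periods has its peak age without discarding, plus $(Q-1)\bmod d$ basic periods, where $Q$ is uniform on the residues divisible by none of the longer periods. If one packet per source also takes less than a basic period on average, a violation probability that is exponentially small without discarding can have a limit of at least $1-1/\varphi(d)$ with it, where $\varphi$ is Euler's function. At every load, the long-run probability that the peak age reaches $2d-2$ basic periods stays bounded away from zero. A simple skipping rule removes the penalty.

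## I. Introduction

Monitoring and control applications in the Internet of Things act on the most recent status that has reached them. The age of information (AoI) [1] is the time since that status was generated. An early lesson of the area is that old updates should not be served in order. For a single source, the benefit of replacing a waiting packet by a newer one was quantified in [2], [3], and Bedewy *et al.* [4] proved optimality and near-optimality results for serving the newest packet first.

With many sources, a schedule is also needed. Jiang *et al.* [5] analyzed round robin with single-packet buffers. Lin, Huang and Hsu treated periodic sources, first with a common period [6] and then with different periods [7]. In [7] they introduced generalized round robin (GRR) and studied it under infinite packet queueing (IPQ), which keeps every packet, and single packet queueing (SPQ), which keeps only the newest. They derived exponential bounds on the peak-age violation probability and concluded in favor of the SPQ. Later work covers randomized scheduling with a common period [8], cyclic schedules for sources sampled on demand [9], and externally given clock drift [10].

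Figures in [6] and [7] show that, under the SPQ, the base station can fall idle in the middle of a round after a packet is discarded. This suggests a question that, to our knowledge, has not been asked: *does the schedule return to step with the arrivals, and if not, where does it spend its time?* Large-deviation exponents alone cannot answer it, because several misaligned states can have exactly the same exponent as the aligned one. Our main contributions are as follows. Items 2–4 assume at least two groups and light-tailed, unbounded transmission times.

1. We show that the misalignment is described by a single totally ordered variable, the *phase*, which never decreases.
2. Under the load condition (6), we find the long-run occupation of the phases, the sharp packet loss rate, and the long-run distribution of the peak age (Theorems 1 and 2).
3. Under (6) with two groups, or for exponential transmission times at light load, this distribution is the IPQ distribution plus a shift given by a sieve on the periods (Corollary 1). For long periods, discarding can bring the violation probability close to one and nearly double the average AoI (Corollary 2).
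4. At every load, the long-run violation probability does not vanish at thresholds up to $2d_g-2$ basic periods, where $d_g$ is the source's period (Theorem 3). Hence the SPQ bound of [7] cannot hold for all updates.
5. We give a variant of GRR under which the SPQ is at least as fresh as the IPQ on every sample path (Theorem 4).

The picture of a process that moves between long-lived states by rare events is that of Freidlin and Wentzell [11], although our proofs do not use their theory.

Section II gives the model. Section III analyzes GRR under the SPQ, and Section IV presents the variant. Section V contains examples, and Section VI concludes. Longer proofs are in the appendices.

### A. Notation

We write $[n]=\{1,\dots,n\}$ and use $d\mid r$ for divisibility. The remainder $a\bmod d$ lies in $\{0,\dots,d-1\}$. Constants, including those in $O(\cdot)$, do not depend on $n$, the source or the time horizon. The constant $\epsilon>0$ may decrease from line to line.

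## II. System Model and Problem Formulation

### A. Network model

We use the model of [7]. A base station (BS) serves $n$ sources in $\eta\ge2$ groups. Group $g$ has $n_g=\alpha_gn$ sources, with $\alpha_g>0$ fixed. The basic period is $\tau=nb$. Each source of group $g$ generates packets at times $0,d_g\tau,2d_g\tau,\dots$, where $1=d_1<\dots<d_\eta$ are integers with least common multiple $\tilde d$. We number the sources $s=1,\dots,n$ group by group and put $d(s)=d_g$ for $s$ in group $g$.

**Definition 1 (GRR [7]).** Round $r=0,1,\dots$ visits, in increasing order, the sources with $d(s)\mid r$. Each visit $m=(r,s)$, called a *turn*, transmits one packet without interruption. If the queue is empty, the BS waits for that source's next packet.

We order turns lexicographically and identify them with consecutive integers. The previous turn of the same source is $m^-$. *Frame* $k\ge0$ consists of rounds $k\tilde d+1,\dots,(k+1)\tilde d$.

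The transmission times $V_m\ge0$ are i.i.d. with mean $\mu$ and unbounded support. We assume that $\Lambda(\theta)=\log\mathbb E[e^{\theta V_m}]$ is finite for some $\theta>0$. This includes the exponential and geometric cases of [7]. We also attach i.i.d. times to fictitious turns with $r<0$, and write
$$T(u,m)=V_u+\dots+V_{m-1}.$$

Let $B_m$ be the start time of turn $m=(r,s)$, and let $S_m$ be the arrival time of the packet it sends. Then $B_{(0,1)}=0$ and
$$B_m=\max\{B_{m-1}+V_{m-1},R_m\},\qquad R_m=S_{m^-}+d(s)\tau, \tag{1}$$
with $R_m=0$ in round 0. Under the IPQ, $S_m=r\tau$. Under the SPQ, $S_m=d(s)\tau\lfloor B_m/(d(s)\tau)\rfloor$.

### B. Age of information and problem formulation

The peak age of turn $m$ is $A_m=B_m+V_m-S_{m^-}$.

**Definition 2 (Averaged peak-age distribution).** For a Borel set $\mathcal B$, let $\bar P_s^\kappa(\mathcal B)$ be the average of $\Pr(A_m\in\mathcal B)$ under the SPQ over the turns of source $s$ in frames $0,\dots,\kappa-1$.

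Taking $\mathcal B=[nx,\infty)$ and $\kappa\to\infty$ gives the long-run violation probability of [7]. Our aim is to determine the whole distribution for large $n$. The long-run estimates below are uniform in large $\kappa$, so they apply to both the upper and the lower limit in $\kappa$.

## III. GRR under the SPQ

We define the phase in Section III-A, find its long-run distribution in Section III-B, and derive the consequences for the age in Section III-C.

### A. Age analysis under the SPQ

**Example 1.** Take two sources with $(d_1,d_2)=(1,3)$. Suppose all transmissions are very short, except that the one in round 1 lasts slightly more than $2\tau$. Under the IPQ, the BS then clears the backlog and is back on time. Under the SPQ, round 2 sends source 1's packet of time $3\tau$, so round 3 cannot begin before $4\tau$. Source 2 is now served a full period late, and stays late in all subsequent rounds.

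For $m=(r,s)$, define the *lateness* $Y_m$ and the *lag* $L_m$ by
$$Y_m=\lfloor B_m/\tau\rfloor-r,\qquad L_m=d(s)\lfloor Y_m/d(s)\rfloor .$$
Then $S_m=(r+L_m)\tau$ and $R_m=(r+L_{m^-})\tau$, with $L_{m^-}=0$ in round 0. In particular $Y_m\ge L_m\ge L_{m^-}$. The source has discarded $L_m/d(s)$ packets before the one sent in turn $m$.

**Lemma 1.**

(i) Lateness is nondecreasing within a round, and along the turns of any source of group 1.

(ii) If $m\ge u$, then $Y_m\ge Y_u-1$.

(iii) $A_m\le 2d(s)\tau+T(m^-,m)+V_m$.

*Proof.* Part (i) holds because $B_m$ is nondecreasing and $L=Y$ in group 1. If $u$ is in round $r$ and $m$ is in round $r'>r$, then $Y_m\ge Y_{(r',1)}\ge Y_{(r+1,1)}\ge Y_u-1$. With (i), this gives (ii).

For (iii), put $Z_u=B_u-r\tau$ when $u$ is in round $r$. By (1),
$$Z_u\le\max\{Z_{u-1}+V_{u-1},\,L_{u^-}\tau\}. \tag{2}$$
We have $L_{u^-}\tau\le Z_{u^-}$ if $u^-\ge m^-$, and otherwise $L_{u^-}\le Y_{m^-}+1$ by (ii). Induction gives $Z_u\le(Y_{m^-}+1)\tau+T(m^-,u)$ for $u\ge m^-$. Finally, $A_m=Z_m+V_m+(d(s)-L_{m^-})\tau$ and $Y_{m^-}+1-L_{m^-}\le d(s)$. ∎

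The $n$ lags can be summarized by one variable.

**Definition 3 (Phase).** A *phase* is a pair $c=(q,j)$, where the *level* $q$ is a positive integer and $j$ is a source with $d(j)\mid q$. We put $(q,j)<(q',j')$ if $q<q'$, or if $q=q'$ and $j>j'$. The phase assigns to turn $m=(r,s)$ a lag, a release time and a deadline:
$$\lambda^c_s=d(s)\left\lfloor\frac{q-\mathbb 1_{\{s\le j\}}}{d(s)}\right\rfloor,\qquad \rho^c_m=(r+\lambda_s^c)\tau,\qquad \delta^c_m=\rho_m^c+d(s)\tau .$$
The phase $C_k$ at the start of frame $k$ is the least $c$ such that $B_m<\delta_m^c$, or equivalently $L_m\le\lambda^c_s$, for all turns in rounds $0,\dots,k\tilde d$.

Each $\lambda_s^c$ is nondecreasing in $c$. The least phase $c_1=(1,n_1)$ has all lags zero. Moreover,
$$\lambda^c_s\le q\le\lambda^c_s+d(s). \tag{3}$$
The left inequality is tight exactly when $d(s)\mid q$ and $s>j$. The right one is tight exactly when $d(s)\mid q$ and $s\le j$.

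**Lemma 2.** The sequence $C_k$ is nondecreasing, and $C_k$ is independent of the transmission times in frames $k,k+1,\dots$. Every turn $m$ in those frames satisfies $B_m\ge\rho_m^{C_k}$.

*Proof.* Only the last claim needs an argument. Round $k\tilde d$ contains every source. Let $Y(s)$ and $L(s)$ be the lateness and lag of $s$ in that round. Put $q=\max\{Y(n),Y(1)+1\}$, and let $j$ be the largest source with $Y(j)<q$ and $d(j)\mid q$. Since $Y(s)$ is nondecreasing and at most $q$, the phase $c=(q,j)$ satisfies
$$\lambda_s^c=\max\bigl\{L(s),\,d(s)\lfloor(q-1)/d(s)\rfloor\bigr\}.$$
Hence $C_k\le c$. Any later turn $m$ of $s$ has $Y_m\ge L(s)$, and $Y_m\ge q-1$ by Lemma 1. Thus $Y_m\ge\lambda^c_s\ge\lambda_s^{C_k}$. ∎

### B. Phase analysis under the SPQ

Fix $c=(q,j)$ and $r\in\mathbb Z$. Let $u_r$ be the first turn with $\rho^c\ge(r+q)\tau$, and let $m_r$ be the last turn with $\delta^c\le(r+q)\tau$. By (3):

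- $m_r$ is the last turn $(r,s)$ with $s\le j$ and $d(s)\mid q$.
- $u_r$ is the first turn $(r,s)$ with $s>j$ and $d(s)\mid q$, or $(r+1,1)$ if there is none.

In particular $m_r<u_r\le m_{r+1}$. For $\ell\ge1$, the *window* $(r,\ell)$ of $c$ is the set of turns from $u_r$ to $m_{r+\ell}$. It has *size* $w$ if it contains $nw$ turns, and it *overruns* if $T(u_r,m_{r+\ell})\ge\ell\tau$. Its *cost* is $I(w,\ell b)$, where
$$I(w,y)=\sup_{\theta\ge0}\{\theta y-w\Lambda(\theta)\}. \tag{4}$$

We use the following standard facts for $w,y>0$ [12]. A sum of at most $nw$ transmission times reaches $ny$ with probability at most $e^{-nI(w,y)}$ (Chernoff). For fixed $w,y$ and $nw+O(1)$ terms, the probability is $e^{-nI(w,y)+o(n)}$ (Cramér). The function $I$ is homogeneous of degree one, and is positive exactly when $w\mu<y$.

Since $V_m$ is unbounded, the supremum in (4) is finite and attained. Because $\Lambda(\theta)\ge\mu\theta$, any maximizer $\theta$ satisfies
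$$\theta\ge I(w,y)/y,\qquad I(w-a,y+y')\ge I(w,y)+\theta(a\mu+y') \tag{5}$$
for $0\le a\le w$ and $y'\ge0$. So $I$ is strictly decreasing in $w$ wherever it is positive.

Define
$$w_\ell=\alpha_1\ell+\sum_{g\ge2}\alpha_g\left\lceil\frac{\ell-1}{d_g}\right\rceil,\qquad h^*=\inf_{\ell\ge1}I(w_\ell,\ell b).$$
Our load condition is
$$\mu w_\ell<\ell b\qquad\text{for all }\ell\in[\tilde d]. \tag{6}$$
It makes discarding a rare event in the aligned system. Since $w_\ell<\ell$, it holds whenever $\mu\le b$.

Call $(q,j)$ a *boundary phase* if $j$ is the last source of a group. Its window sizes do not depend on $n$ and are periodic in $q$ and $r$ with period $\tilde d$.

**Definition 4 (Deep phases).** A boundary phase is *deep* if the least cost of its windows is $h^*$. Its windows of that cost are *critical*, and its *class* is the residue of its level in $[\tilde d]$. All other phases are *shallow*. Let $\mathcal D$ be the set of classes of deep phases, and let
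$$\mathcal R=\{q\in[\tilde d]:\ d_g\nmid q\ \text{ for all }g\ge2\}.$$
For a deep phase of class $q$, let $p_n(q)$ be the sum of the overrun probabilities of its critical windows with $0\le r<\tilde d$.

**Lemma 3.** Assume (6).

(i) We have $0<h^*<\infty$. For some $\gamma>0$, every window $(r,\ell)$ of a deep phase costs at least $\max\{h^*,\gamma\ell\}$.

(ii) Each level has at most one deep phase. For $q\in\mathcal R$, the phase $(q,n_1)$ is deep.

(iii) For $q\in\mathcal D$, $p_n(q)=e^{-nh^*+o(n)}$ and $p_n(q)\ge p_n(1)$, with equality if $q\in\mathcal R$.

(iv) There is $h'<h^*$ such that, for large $n$, every shallow phase has a window with $\ell=O(1)$ that overruns with probability at least $e^{-nh'}$.

(v) If $\eta=2$ or $h^*=I(\alpha_1,b)$, then $\mathcal D=\mathcal R$.

*Proof.* See Appendix A. ∎

The phase stays in a deep phase of class $q$ for about $1/p_n(q)$ frames, which suggests the weights
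$$\pi_n(q)=\frac{z_n}{p_n(q)},\qquad z_n=\Bigl(\sum_{q\in\mathcal D}\frac1{p_n(q)}\Bigr)^{-1}.$$
The difficulty is that different deep phases share their critical windows. We must show that the overrun that ends one deep phase seldom carries the system through the next.

**Theorem 1.** Assume (6) and fix $\xi>0$. There is $\epsilon>0$ with the following properties.

(i) If $1\le\kappa\le e^{n(h^*-\xi)}$, then with probability $1-O(e^{-n\epsilon})$ the SPQ and the IPQ send the same packets at the same times in rounds $0,\dots,\kappa\tilde d$.

(ii) If $\kappa\ge e^{n(h^*+\xi)}$, the expected fraction of frames $k<\kappa$ for which $C_k$ is deep of class $q\in\mathcal D$ is $\pi_n(q)+O(e^{-n\epsilon})$. Over these frames, every source discards on average $(1+O(e^{-n\epsilon}))z_n$ packets per transmitted packet.

*Proof.* See Appendix B. ∎

### C. Age violation probability analysis under the SPQ

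For a deep phase $c$ of class $q$, define the steady-state queue with release times $\rho^c$ by Loynes's construction [13]:
$$B_m^c=\sup_{u\le m}\{\rho_u^c+T(u,m)\},\qquad A^c_m=B^c_m+V_m-\rho^c_m+d(s)\tau. \tag{7}$$
Let $P_s^q$ be the distribution of $A_m^c$, averaged over the turns of $s$ in one frame. Thus $P_s^1$ is the steady-state peak-age distribution under the IPQ.

**Theorem 2.** Assume (6) and fix $\xi>0$. There is $\epsilon>0$ such that, for $\kappa\ge e^{n(h^*+\xi)}$,
$$\sup_{s,\mathcal B}\Bigl|\bar P_s^\kappa(\mathcal B)-\sum_{q\in\mathcal D}\pi_n(q)P_s^q(\mathcal B)\Bigr|=O(e^{-n\epsilon}).$$
For $q\in\mathcal R$, the distribution $P_s^q$ is $P_s^1$ shifted to the right by $((q-1)\bmod d(s))\,\tau$.

*Proof.* See Appendix C. ∎

If $\mathcal D=\mathcal R$, then $\pi_n$ is uniform by Lemma 3(iii). This gives the following.

**Corollary 1 (Sieve law).** In the setting of Theorem 2, suppose $\mathcal D=\mathcal R$, as holds when $\eta=2$ or $h^*=I(\alpha_1,b)$. For $s$ in group $g$, the distribution $\bar P_s^\kappa$ is within $O(e^{-n\epsilon})$ in total variation of that of
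$$A^{\mathrm{IPQ}}+\bigl((Q-1)\bmod d_g\bigr)\,nb,$$
where $A^{\mathrm{IPQ}}\sim P_s^1$ and $Q$ is independent and uniform on $\mathcal R$.

Although discards are exponentially rare, the distribution of the shift, counted in basic periods, depends only on $d_1,\dots,d_\eta$.

In the next statement, the average AoI is the expected area under the age curve divided by the expected elapsed time.

**Corollary 2.** In the setting of Corollary 1, let $\mu<b$, $g\ge2$ and $n\to\infty$.

(i) Let $i\ge1$ be an integer and $(d_g+i-1)b+\mu<x\le(d_g+i)b$. The violation probability at threshold $nx$ is exponentially small under the IPQ. Under the SPQ it tends to
$$\frac{|\{q\in\mathcal R:\ (q-1)\bmod d_g\ge i\}|}{|\mathcal R|}.$$
For $i=1$, this limit is at least $1-1/\varphi(d_g)$.

(ii) The mean peak age and the average AoI under the SPQ both exceed their IPQ values by $(d_g/2-1)nb+o(1)$. The ratio of the two average AoIs is at least $2d_g/(d_g+2)-o(1)$.

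*Proof.* See Appendix D. ∎

A nonvanishing violation probability requires neither (6) nor $\mathcal D=\mathcal R$.

**Theorem 3.** At every load there is $\beta>0$ such that, for all large $n$ and every source $s$,
$$\liminf_{\kappa\to\infty}\bar P_s^\kappa\bigl([(2d(s)-2)nb,\infty)\bigr)\ge\beta .$$

*Proof.* See Appendix E. ∎

**Remark 1.** Theorem 3 of [7] (arXiv version) is stated for every update and rests on the inequality $A_m\le d_g\tau+T(m^-,m)+V_m$. Since $T(m^-,m)$ has at most $d_gn$ terms, it would give exponential decay for all $x>d_g(b+\mu)$. Our Theorem 3 shows that this fails when $\mu<(1-2/d_g)b$. The inequality misses idle time of the kind seen in Example 1. Lemma 1(iii) is a valid replacement, with $2d_g$ in place of $d_g$, and no coefficient below $2d_g-2$ works at all loads.

## IV. GRR with Skipping under the SPQ

The schedule slips because a packet is removed while its turn remains. The remedy is to remove the turn too. Skipping jobs after an overrun is a familiar device in real-time control [14].

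**Definition 5 (GRR with skipping).** Run GRR under the SPQ, but omit turn $(r,s)$ if source $s$ has already sent a packet that arrived at or after $r\tau$.

**Theorem 4.** Use the same transmission time for each turn in both systems. At all times, every source's age under GRR with skipping is at most its age under GRR with the IPQ. The same holds for the peak age of each turn that is not omitted.

*Proof.* By induction, once turn $(r,s)$ is completed or omitted, the destination holds a packet of $s$ that arrived at or after $r\tau$. A turn that is not omitted therefore has release time exactly $r\tau$.

Let $F'_m$ be the time at which turn $m$ is completed or omitted. Then $F'_m\le\max\{F'_{m-1},r\tau\}+V_m$. The IPQ completion times $F_m$ satisfy this recursion with equality, so $F'_m\le F_m$. The IPQ delivers the packet of time $r\tau$ at $F_m$, and both claims follow. ∎

## V. Discussion and Numerical Examples

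The values below are evaluations of our formulas rather than simulation results.

*Two groups.* For periods $(1,d)$ we have $\mathcal R=[d-1]$. Under (6), the shift of the slow group is uniform on $0,\dots,d-2$ basic periods. For $\mu<b$, the limit in Corollary 2(i) with $i=1$ is $(d-2)/(d-1)$.

*Light load.* Since $I(w_\ell,\ell b)\ge\ell I(1,b)$, the condition $h^*=I(\alpha_1,b)$ holds whenever $I(\alpha_1,b)\le2I(1,b)$. For exponential times and $y\ge\mu w$,
$$I(w,y)=\frac y\mu-w-w\log\frac{y}{\mu w}.$$
So the sieve law holds for any set of periods once $b/\mu$ is large enough.

*The system simulated in [7].* Here the periods are $(1,2,4)$, the groups are equal, $b=5$, and $\mathcal R=\{1,3\}$. We have $\mathcal D=\mathcal R$ whenever (6) holds. Indeed, in Case 3 of Appendix A, the only candidate of even level has $a=2/3$, while $w_\ell\le2\ell/3$ gives $v\le2/3$.

With $\mu=3$, the long-run violation probability of group 3 under the SPQ therefore tends to $1/2$ for every $x\in(23,30]$. This range includes the threshold $x=25$ at which [7] observes exponential decay under the IPQ.

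The time needed to see the effect depends strongly on the load. For exponential times with $\mu=3$, $h^*\approx0.78$. With $\mu=5$, the value used for the SPQ in [7], $h^*\approx0.126$. In the latter case $p_{30}(1)=\Pr(\mathrm{Poisson}(60)\le38)\approx1.6\times10^{-3}$, so the time scale $1/p_n(1)$ is about 600 frames at $n=30$.

*Extra deep phases.* The condition $\mathcal D=\mathcal R$ can fail. Take periods $(1,2,4)$, exponential times with $\mu=b$, and small $\alpha_1,\alpha_2$. Up to translation, $(-1,2)$ is the unique cheapest window of both $c_1$ and $(2,n_1+n_2)$, and it contains the same turns in both. Then $\pi_n$ is uniform on $\{1,2,3\}$.

## VI. Conclusion

Under GRR with waiting, discarded packets push the schedule through a fixed cycle of phases. Under (6), the system spends almost all of its time in a few deep phases, whose weights determine the long-run peak-age distribution. When these phases are the ones left by the sieve, they are equally likely. Groups with $d_g\ge3$ then pay a penalty that does not shrink as discards become rarer, and skipping removes it. We have not determined the limit distribution when (6) fails, nor compared the exponentially small tails of groups with $d_g\le2$, whose sieve shift is zero.

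## Appendix A: Proof of Lemma 3

For $q\in\mathcal R$, the phase $(q,n_1)$ has $u_r=(r+1,1)$ and $m_r=(r,n_1)$. It therefore has the same windows as $c_1$. The window $(r,\ell)$ consists of $\ell-1$ whole rounds and $n_1$ further turns. Its size is largest at $r=-1$, where it equals $w_\ell$.

Put $\bar w=\sum_g\alpha_g/d_g=w_{\tilde d}/\tilde d$. Since $w_{\ell+\tilde d}=w_\ell+w_{\tilde d}$, condition (6) extends to all $\ell$, and it gives $\bar w\mu<b$. Any window $(r,\ell)$ lies in $\ell+1$ rounds, so its size is at most $\bar w\ell+2$. Choosing $\theta>0$ with $\bar w\Lambda(\theta)<\theta b$ shows that costs grow at least linearly in $\ell$. This proves (i), and shows that $(q,n_1)$ is deep for $q\in\mathcal R$.

A boundary phase has $j\ge n_1$, so each of its windows contains the window of $c_1$ with the same $(r,\ell)$. Its least cost is thus at most $h^*$. If it is deep, strict monotonicity of $I$ forces the two windows to coincide whenever the window of $c_1$ is critical. With Cramér's theorem, this proves (iii).

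Now let $\ell^*$ be the least minimizer in the definition of $h^*$, and put $v=w_{\ell^*}/\ell^*<1$. Then $I(v,b)=h^*/\ell^*$. Consider a phase $(q,j)$ with $q\in[\tilde d]$.

*Case 1 ($j<n_1$).* The window $(0,1)$ has size 1, so its cost is $I(1,b)<I(v,b)\le h^*$.

In the other cases, put $a=j/n$, and let $na'$ be the number of turns of round 0 before $u_0$. Round $-1$ contains only group 1, so the window $(-1,1)$ has size $a$. The window $(0,\ell)$ has size at least $w_{\ell+1}-a'$.

*Case 2 ($j\ge n_1$ and $\ell^*=1$).* If $q\in\mathcal R$, the phase is $(q,n_1)$. Otherwise $d_g\mid q$ for some $g\ge2$. No source of group 1 or $g$ lies strictly between $m_0$ and $u_0$, so $a'-a\le1-\alpha_1-\alpha_g$. Since $w_2=1+\alpha_1$, the sizes of $(-1,1)$ and $(0,1)$ sum to at least $2\alpha_1+\alpha_g$. One of them costs at most $I(\alpha_1+\alpha_g/2,b)<h^*$. Hence $\mathcal D=\mathcal R$, with one deep phase per class.

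*Case 3 ($j\ge n_1$ and $\ell^*\ge2$).* If $a\ge v$, the window $(-1,1)$ costs at most $h^*/\ell^*$. If $a'\le v$, the window $(0,\ell^*-1)$ has size at least $(\ell^*-1)v$ and costs at most $(1-1/\ell^*)h^*$. One of these applies whenever $a=a'$. That covers all non-boundary phases and, if $\eta=2$, all phases with $q\notin\mathcal R$. A deep phase must have $a<v<a'$. For fixed $q$, the intervals $(a,a')$ of different $j$ are disjoint, so at most one phase is deep.

This proves (ii) and (v). For (iv), the three cases give every non-boundary phase a window of size at least $w$, with $(w,\ell)$ taken from a fixed finite list and $I(w,\ell b)<h^*$. There are finitely many shallow boundary phases with $q\in[\tilde d]$, and each has such a window too. Cramér's theorem completes the proof. ∎

## Appendix B: Proof of Theorem 1

Call a quantity *negligible* if it is $O(e^{-n(h^*+\epsilon)})$ for some $\epsilon>0$. Polynomial factors in $n$ do not affect this property. List the deep phases as $c_1<c_2<\cdots$. Their levels $q_i$ are strictly increasing by Lemma 3(ii).

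**Step 1: three estimates.** For $i'\le i$ and turns $u\le m$, define the event
$$E_{i',i}(u,m)=\{\rho_u^{c_{i'}}+T(u,m)\ge\delta_m^{c_i}\}.$$
It depends on $(i',i)$ only through $i-i'$ and the class of $c_i$.

(a) *Equal phases.* Write $\rho_u^{c_i}=(r+q_i)\tau$ and $\delta^{c_i}_m=(r+\ell+q_i)\tau$. Then $u_r\le u\le m\le m_{r+\ell}$, so $\ell\ge1$. Also $E_{i,i}(u,m)$ implies that the *associated window* $(r,\ell)$ overruns. For fixed $m$ and $\ell$, there are $O(n\ell)$ choices of $u$. Lemma 3(i) gives
$$\sum_{u\le m}\Pr(E_{i,i}(u,m))=O(n)e^{-nh^*}. \tag{8}$$
Noncritical costs exceed $h^*$ by a fixed margin, so their contribution to this sum is negligible.

(b) *Different phases.* For $i'<i$, write $\rho_u^{c_{i'}}=(r+q_{i'})\tau$ and $\delta_m^{c_i}=(r+\ell-1+q_i)\tau$. Then $u$ is no earlier than the turn $u_r$ of $c_{i'}$, and $m$ lies in round $r+\ell-1$ or before. So $\ell\ge1$, and the turns from $u$ to $m$ lie in the window $(r,\ell)$ of $c_{i'}$ but omit at least $n_1$ of its turns. The event requires $T(u,m)\ge(\ell+i-i'-1)\tau$. By (5), with $\theta\ge\gamma/b$, its probability is at most
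$$\exp\bigl\{-n\bigl[\max\{h^*,\gamma\ell\}+\gamma\alpha_1\mu/b+\gamma(i-i'-1)\bigr]\bigr\}.$$
For fixed $m$ and class, the sum over $u$ and over $i-i'\ge1$ is negligible.

(c) *Two critical windows.* Distinct critical windows of a deep phase are distinct sets of turns, each made of whole group visits. So one of the two overrun sums, say the second, has $\nu=\min_gn_g-1$ terms that do not occur in the first. Let $X$ be their sum and $\theta>0$ the maximizer in (4) for the second window. By strict Jensen, we can fix $\mu'\in(\mu,\Lambda(\theta)/\theta)$. Splitting on whether $X>\nu\mu'$, the probability that both windows overrun is at most
$$e^{-nh^*}\Pr(X>\nu\mu')+e^{-nh^*-\nu(\Lambda(\theta)-\theta\mu')},$$
which is negligible.

If $c_i<C_\kappa$, let $M_i$ be the first turn with $B_m\ge\delta_m^{c_i}$. It lies in rounds $0,\dots,\kappa\tilde d$ and is nondecreasing in $i$. Let $U_i\le M_i$ be the last turn with $B_u=R_u$, so that $B_{M_i}=R_{U_i}+T(U_i,M_i)$. Since $R_u\le\rho_u^{c_{i'}}$ for $u\le M_{i'}$,
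$$E_{i',i}(U_i,M_i)\ \text{ occurs whenever } i'\le i\text{ and }U_i\le M_{i'}. \tag{9}$$
With $i'=i=1$, (8) gives $\Pr(C_\kappa>c_1)=O(n^2\kappa)e^{-nh^*}$. The two disciplines agree while all lags are zero, which proves (i).

From now on $\kappa\ge e^{n(h^*+\xi)}$, so $1/\kappa$ is negligible. Let $\sigma_q$ be the expected fraction in (ii), and $\sigma_*$ the corresponding fraction for shallow phases. Put
$$z=\frac{\mathbb E\,|\{i:c_i<C_\kappa\}|}{\kappa|\mathcal D|}.$$
This is finite, because (2) gives $Y_m\tau\le T((0,1),m)$ and the level of $C_\kappa$ is at most $Y_{(\kappa\tilde d,n)}+1$. The expected number of $c_i<C_\kappa$ in any one class is $\kappa z+O(1)$. The expected number of all phases up to $C_\kappa$ is $O(n)(\kappa z+1)$.

**Step 2: shallow phases.** Consider the critical windows and the windows of Lemma 3(iv). Choose a constant $t$ such that any of them that starts in frame $k$ ends before frame $k+t$. If $C_k=c$ and such a window of $c$ starts in frame $k$ and overruns, Lemma 2 shows that its last turn misses its deadline. Therefore
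$$C_{k+t}>c. \tag{10}$$
The overrun is independent of $C_k$.

For a shallow $c$, the window of Lemma 3(iv) has one translate starting in each frame. By (10), at most $t$ frames have both $C_k=c$ and an overrun of that translate. Summing over $c$ and taking expectations,
$$e^{-nh'}\sigma_*\le O(n)(z+1/\kappa). \tag{11}$$

**Step 3: an upper bound on $\sigma_q$.** Let $N_i$ count the overrunning critical windows of $c_i$ that start in frames $k<\kappa$ with $C_k=c_i$. By independence, the sum of $\mathbb E[N_i]$ over class $q$ is $\kappa p_n(q)\sigma_q$. Also
$$N_i\le\mathbb 1_{\{c_i\le C_\kappa\}}+\binom{N_i}2 .$$
By (10), two windows counted by $N_i$ start fewer than $t$ frames apart. There are $O(\kappa)$ such pairs, and each is counted for at most one $i$. Step 1(c) gives
$$p_n(q)\sigma_q\le z+\text{negligible}. \tag{12}$$

**Step 4: a lower bound on $\sigma_q$.** We bound the expected number of $i\ge2$ with $c_i<C_\kappa$ and $c_i$ of class $q$.

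Suppose first that $U_i\le M_{i-1}$. Let $i'<i$ be least with $U_i\le M_{i'}$. Then $(U_i,i-i')$ determines $i$, and $E_{i',i}(U_i,M_i)$ occurs by (9). By Step 1(b), these indices contribute $\kappa$ times a negligible quantity.

Otherwise $M_{i-1}<U_i\le M_i$, so $U_i$ determines $i$. The event $E_{i,i}(U_i,M_i)$ occurs, so its associated window overruns. By Step 1(a), noncritical windows contribute $\kappa$ times a negligible quantity. Critical windows that start before frame 0 account for $O(n)$ indices. In the remaining cases the window is critical and starts in a frame $k<\kappa$, and $C_k\le c_i$ by the definition of $M_i$. There are three possibilities.

- *$C_k$ is shallow.* Each window contains $O(n)$ possible values of $U_i$. By independence, the contribution is $O(n)\kappa p_n(q)\sigma_*$.
- *$C_k$ is deep and $C_k\le c_{i-1}$.* Then $M_{i-1}$ lies in frame $k$ or later, so $M_i-M_{i-1}=O(n)$. Both $E_{i-1,i-1}(U_{i-1},M_{i-1})$ and $E_{i,i}(U_i,M_i)$ occur. For fixed values of the four turns, these events use disjoint transmission times. By (8), the contribution is $O(n^4)\kappa e^{-2nh^*}$.
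- *$C_k=c_i$.* Then $N_i\ge1$, so the contribution is at most $\kappa p_n(q)\sigma_q$.

Together,
$$z\le p_n(q)\bigl(\sigma_q+O(n)\sigma_*\bigr)+\text{negligible}. \tag{13}$$

**Step 5: conclusion.** By (13), $z\le e^{-nh^*+o(n)}$. Then (11) gives $\sigma_*=O(e^{-n\epsilon})$. Now (12) and (13) give $\sigma_q=z/p_n(q)+O(e^{-n\epsilon})$. Since $\sigma_*+\sum_q\sigma_q=1$, we obtain
$$z=(1+O(e^{-n\epsilon}))z_n,\qquad\sigma_q=\pi_n(q)+O(e^{-n\epsilon}).$$

Finally, the expected level of $C_\kappa$ is $\tilde d\kappa z+O(1)$. By Lemma 2 and (3), the lag of $s$ in round $\kappa\tilde d$ lies between the level of $C_{\kappa-1}$ minus $d(s)$ and the level of $C_\kappa$. Applying the above to $\kappa-1$ and $\kappa$, its expectation is $(1+O(e^{-n\epsilon}))\tilde d\kappa z_n$. The number of discards is this lag divided by $d(s)$, and the number of transmissions is $\kappa\tilde d/d(s)$. ∎

## Appendix C: Proof of Theorem 2

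Let $m$ be a turn of $s$ in frame $k\ge1$. Define $\hat B_m^c$ and $\hat A^c_m$ as in (7), with $u$ restricted to frames $k-1$ and $k$.

Any earlier turn $u$ is the translate of a turn $u'$ of frame $k-1$ by some number $i\ge1$ of frames. It gives a larger value than $u'$ in (7) only if $T(u,u')>i\tilde d\tau$. This sum has $ni\tilde d\bar w$ terms, so
$$\Pr(\hat B^c_m\ne B_m^c)\le O(n)\sum_{i\ge1}e^{-ni\tilde dI(\bar w,b)}=O(e^{-n\epsilon}).$$

Suppose $C_{k-1}=C_{k+1}=c$. Lemma 2 gives $B_m\ge\hat B^c_m$ and $L_{m^-}\ge\lambda^c_s$. The definition of $C_{k+1}$ gives $L_{m^-}\le\lambda_s^c$ and $R_u\le\rho_u^c$ for all $u\le m$, so $B_m\le B_m^c$. Hence $A_m=\hat A^c_m=A^c_m$ unless $\hat B^c_m\neq B^c_m$.

By Appendix B, the expected fraction of frames with $C_{k-1}\ne C_{k+1}$ is $O(n)(z+1/\kappa)$, which is exponentially small. Since $\hat A_m^c$ is independent of $C_{k-1}$, Theorem 1(ii) gives the mixture formula.

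Now let $c=(q,n_1)$ with $q\in\mathcal R$. Then $\lambda^c_s=d(s)\lfloor(q-1)/d(s)\rfloor\le q-1=\lambda_1^c$ for all $s$. Only the first turn of each round matters in the supremum in (7), so $B^c_m=B_m^{c_1}+(q-1)\tau$. Therefore
$$A_m^c-A_m^{c_1}=(q-1-\lambda_s^c)\tau=((q-1)\bmod d(s))\,\tau. \qquad ∎$$

## Appendix D: Proof of Corollary 2

For $m=(r,s)$,
$$A_m^{c_1}-d_g\tau=\sup_{i\ge0}\{T((r-i,1),m)+V_m-i\tau\}\ge0,$$
and the $i$-th sum has at most $(i+1)n$ terms. For $y>\mu$, choose $\theta>0$ with $\Lambda(\theta)<\theta\min\{b,y\}$. Then
$$\Pr(A_m^{c_1}\ge d_g\tau+ny)\le\sum_{i\ge0}e^{-n[\theta y-\Lambda(\theta)+i(\theta b-\Lambda(\theta))]}. \tag{14}$$
This proves the IPQ claim in (i) and, with Corollary 1, the SPQ limit.

Multiplication by a unit modulo $\tilde d$ permutes $\mathcal R$, and every unit modulo $d_g$ lifts to one modulo $\tilde d$. So $Q\bmod d_g$ takes each of the $\varphi(d_g)$ unit values with the same probability. Hence $\Pr(Q\equiv1\bmod d_g)\le1/\varphi(d_g)$, which completes (i).

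For (ii), $\mathcal R$ is symmetric under $q\mapsto\tilde d-q$ and contains no multiple of $d_g$. Thus $\mathbb E[(Q-1)\bmod d_g]=d_g/2-1$. By Lemma 1(iii) and (14), $A_m/n$ has a bounded fourth moment under both disciplines. Corollary 1 and Cauchy–Schwarz give the claim for the mean peak age $\bar a$.

Let $G_m=B_m+V_m-S_m\in[0,A_m]$ be the age just after delivery. Between consecutive deliveries, the age curve has area $(A_m^2-G_{m^-}^2)/2$ and duration $A_m-G_{m^-}$. We have $G_m=A_m-d_g\tau$ unless $L_m>L_{m^-}$, and by Theorem 1(ii) the latter has exponentially small frequency. Summing over $m$ and using Cauchy–Schwarz again, the expected area per update is $d_g\tau(\bar a-d_g\tau/2)+o(1)$ and the expected duration is $d_g\tau+o(1)$.

So the average AoI is $\bar a-d_g\tau/2+o(1)$ under either discipline. By (14), its IPQ value is at most $n(d_gb/2+\mu+o(1))$. Since $\mu<b$, the ratio bound follows. ∎

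## Appendix E: Proof of Theorem 3

The claim is trivial for group 1, so let $d(s)\ge2$.

*Case 1 (condition (6) holds).* The class $\tilde d-1$ lies in $\mathcal R$. By Lemma 3(iii) it has the largest weight, so $\pi_n(\tilde d-1)\ge1/\tilde d$. Its shift is $(d(s)-2)\tau$, and the IPQ peak age is at least $d(s)\tau$. Theorem 2 gives the claim for any $\beta<1/\tilde d$.

*Case 2 (condition (6) fails).* Now $\mu w_\ell\ge\ell b$ for some $\ell\le\tilde d$, so $\mu>b$. Choose $\zeta>0$ with $(1-2\zeta)\mu>b$, and put $h=\lceil1/\zeta\rceil$. Define $j_0=n_1$ and $j_i=\max\{1,j_{i-1}-\lceil\zeta n\rceil\}$, so that $j_h=1$.

A *stage* consists of $(h+1)\tilde d$ rounds starting at a multiple $r$ of $\tilde d$. Call it *slow* if
$$T\bigl((r,1),(r+\ell-1,n_1)\bigr)\ge\ell\tau$$
and
$$T\bigl((r+i\tilde d,j_{i-1}),(r+i\tilde d+1,j_i)\bigr)\ge\tau\qquad\text{for all }i\in[h].$$
The first sum has $nw_\ell-1$ terms, and each of the others has at least $n-\lceil\zeta n\rceil$. By the central limit theorem and the law of large numbers, a stage is slow with probability at least $1/3$ for large $n$. Disjoint stages are independent.

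In a slow stage, the first inequality gives source $n_1$ a lateness of at least $Y_{(r,1)}+1$. By Lemma 1(i), the other inequalities pass this bound to $j_1,\dots,j_h=1$ in turn. So the lateness of source 1 rises by at least one.

If $\tilde d+1$ consecutive slow stages lead from round $r\ge\tilde d$ to round $r'$, Lemma 1 gives
$$Y_{(r',s)}\ge Y_{(r',1)}\ge Y_{(r,1)}+\tilde d+1\ge Y_{(r-\tilde d,s)}+\tilde d .$$
The lag of $s$ therefore increases at some turn $m$ in between, and $A_m\ge S_m-S_{m^-}\ge2d(s)\tau$. Thus every block of a fixed number of frames contains such a turn with probability at least $3^{-\tilde d-1}$, which proves the claim. ∎
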